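# Test Markets and First Comers: The Regret of Fairness-in-Hindsight Falls with the Dimension of the Population

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under fairness-in-hindsight (FH), each decision sets a precedent: a lower bound on all later decisions for similar individuals. Gupta and Kamble (2021) showed that if a decision $x$ yields information of order $x^M$ about an unknown utility model, then regret $\tilde O(T^{M/(M+1)})$ is attainable. Their matching lower bound has a single context, as does the $T^{3/4}$ lower bound for bandits with monotone decisions. We determine how far both rates improve when the population is $d$-dimensional. Under Gupta and Kamble's assumptions on utilities, the optimal exponent is
$$\min\Big\{\frac{M}{M+1},\ \frac{M+d}{M+2d+1},\ \frac{M}{d+1}\Big\},$$
and our bounds match up to constants, logarithms included. For an unknown concave Lipschitz utility common to all individuals, and $d\ge1$, the optimal exponent is
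$$\frac12+\min\Big\{\frac1{2(d+2)},\ \frac{3}{(d+2)(d+3)}\Big\}.$$
Thus attributes that have no bearing on utility reduce regret polynomially, merely by entering the similarity metric. If concavity is weakened to unimodality, the exponent stays at $3/4$ in every dimension.

## 1. Introduction

Individual fairness asks that similar individuals receive similar decisions (Dwork et al., 2012). Gupta and Kamble (2021) adapted it to sequential decisions by making it one-sided: nobody may be treated much worse than a similar person was treated earlier. A principal can learn under this rule, but her experiments cannot be undone. Their algorithm, Cautious Fair Exploration (CaFE), therefore gives everyone the same small decision until the utility model is identified. They prove that its regret exponent is optimal in the worst case.

In that worst case all individuals are identical, so each precedent binds everyone. In a diverse population a precedent binds only its neighbors, and the principal can choose where to experiment. The next two examples show what this is worth. Both ignore logarithmic factors.

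**Example 1 (a test market).** *A bank does not know whether a loan of size $x$ earns $x$ or loses $x$ on average, and it needs about $x^{-2}$ such loans to find out. Lending $h$ to everyone costs $h^{-2}$ in waiting and risks $hT$ in precedents, so the regret is $T^{2/3}$. Suppose now that applicants are spread along a line, and the bank lends $h$ only in an interval of length $h$. It waits $h^{-3}$ periods. Its precedents vanish at distance $h$ from the interval, so they risk only $h^2T$. The regret falls to $T^{3/5}$.*

**Example 2 (first comers).** *Suppose that applicants have $d$ attributes, and the bank lends $h$ to the first $h^{-2}$ of them. Each precedent affects a fraction $h^d$ of the population and risks $h^{d+1}T$. With $h=T^{-1/(d+1)}$ the regret is $T^{2/(d+1)}$.*

Our main contribution is a set of lower bounds showing that these devices, together with uniform exploration, account for all the improvement that is possible. We prove three results.

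1. For finitely many utility models, the best of the three designs is optimal up to a constant factor (Theorem 1 and Proposition 1). For $d\ge1$ and $M>0$, the exponent of CaFE is optimal only when $M=d=1$.
2. For an unknown concave utility, we determine the optimal exponent for every $d\ge 1$ (Theorem 2 and Proposition 2). Test markets suffice up to $d=3$. Beyond that, our algorithm uses first comers where the utility is steep and test markets where it is flat.
3. For a unimodal utility, dimension does not help (Proposition 3).

The table lists the optimal exponents.

| | one context | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d\to\infty$ |
|---|---|---|---|---|---|---|
| finitely many models, $M=2$ | 2/3 | 3/5 | 4/7 | 1/2 | 2/5 | 0 |
| concave | 3/4 | 2/3 | 5/8 | 3/5 | 4/7 | 1/2 |
| unimodal | 3/4 | 3/4 | 3/4 | 3/4 | 3/4 | 3/4 |

Sections 2 and 3 discuss the question and earlier work. Section 4 gives the model and the lemma behind our main lower bounds. Sections 5 and 6 treat the two learning problems, and Section 7 concludes.

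## 2. Motivation and Discussion

1. **Pilots.** Firms commonly try a discount or a credit line in one region before extending it. FH permits this, provided that neighboring regions receive nearly as much. Our results give the optimal size of such a pilot and say when a scattered sample is better.
2. **The choice of metric.** A regulator may regard an attribute that is unrelated to utility as harmless. Our results show that including it in the metric changes the regret exponent, however small its weight. The weight affects only the constants, and hence the horizon at which the gain appears.
3. **Who is experimented on.** CaFE treats everyone equally while it learns. A test market favors a vanishing fraction of the population, whose members need not differ from the others in any way that affects utility. FH does not exclude this, and a principal who minimizes regret has a reason to do it.

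## 3. Related Literature

The closest work is Gupta and Kamble (2021). We use their model, their sequential test, and their observation that past decisions define a Lipschitz lower envelope. Our lower bounds also follow their plan: evidence is needed before decisions are raised, and evidence takes time to collect. The new part is the bound on the evidence that precedents of a given total size can buy. Heidari and Krause (2018) study a related constraint over a sliding window.

With one context, FH says that decisions are nondecreasing. Chen (2021) and Jia et al. (2021) show that the optimal regret for unimodal Lipschitz utilities is then $\tilde\Theta(T^{3/4})$. Chen asks how the constraint can be combined with contexts, and we borrow his tent-shaped instances. Jia et al. (2023) treat parametric families. Salem et al. (2021) obtain $\tilde O(\sqrt T)$ for a fixed number of groups with smooth convex costs that satisfy the Polyak–Łojasiewicz inequality. Our use of a base decision that trails the experiments resembles their lagged points. Without any fairness constraint, concave utilities admit regret $\tilde O(\sqrt T)$ (Agarwal et al., 2011).

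In nonparametric contextual bandits, regret usually grows with the dimension, because there is more to learn (Slivkins, 2014). Xue et al. (2026) give minimax rates for contextual bandits under a Lipschitz fairness constraint on the policy. Diverse contexts are known to help in linear bandits by supplying exploration for free (Raghavan et al., 2018; Bastani et al., 2021). Our mechanism is different: the contexts need carry no information, and they help by limiting the reach of a precedent.

## 4. The Model and the Cost of Precedents

Contexts $c_1,\dots,c_T$ are drawn i.i.d. from a distribution $\mu$ on a separable metric space $(\mathcal C,d_{\mathcal C})$. The principal knows $\mu$ and $T$. In period $t$ she sees $c_t$, chooses $x_t\in[0,1]$, possibly at random, and observes a utility $U_t$ with mean $\bar u(x_t,c_t)$. All functions are assumed measurable.

Fix a fairness constant $K>0$ and write $\rho=Kd_{\mathcal C}$. Closed balls $B(c,r)$ and Lipschitz constants on $\mathcal C$ refer to $\rho$. A *decision-rule* is a 1-Lipschitz map $\phi:\mathcal C\to[0,1]$.

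**Definition 1** (Gupta and Kamble, 2021). A policy is *fair-in-hindsight* if $x_t\ge x_{t'}-\rho(c_t,c_{t'})$ for all $t'\le t$. Its regret is
$$\mathrm{Regret}=T\max_\phi\int\bar u(\phi(c),c)\,d\mu(c)-\mathbb E\sum_{t=1}^T\bar u(x_t,c_t).$$

**Assumption 1 (dimension $d$).** There are $d>0$ and $0<a\le1\le\bar a$ such that, for every $c$,
$$\mu(B(c,r))\ge ar^d\quad(0<r\le1),\qquad \mu(B(c,r))\le\bar ar^d\quad(r\ge1/T).$$

This holds for any density on $[0,1]^d$ that is bounded above and away from zero. It also holds for the uniform distribution on a grid of mesh $1/T$, so the results cover the finite context sets of the original model. It makes $\mathcal C$ totally bounded, so the maximum in Definition 1 is attained for the utilities we consider.

Assumption 1 is in force throughout. We write $\Lambda=\log T$ and take $T$ sufficiently large. The symbol $\lesssim$ hides constants that depend only on $d,a,\bar a$ and the parameters of the class of utilities.

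Define the *floor*
$$\ell_t(c)=\max\Big\{0,\ \max_{t'<t}\big(x_{t'}-\rho(c,c_{t'})\big)\Big\}.$$
We call the function $x_{t'}-\rho(\cdot,c_{t'})$ the *cone* of decision $t'$. The floor is 1-Lipschitz and nondecreasing in $t$, and FH says exactly that $x_t\ge\ell_t(c_t)$. For any 1-Lipschitz function $\Phi$,
$$\ell_t\le\Phi\ \text{ and }\ x_t\le\Phi(c_t)\quad\Longrightarrow\quad\ell_{t+1}\le\Phi.\tag{1}$$
In particular, a decision equal to the floor leaves the floor unchanged.

Fix an FH policy and a decision-rule $\theta$, thought of as the level above which decisions are costly. Define
$$g_t=(\ell_t-\theta)_+,\qquad m_t=\int g_t\,d\mu,\qquad J_t=\big(x_t-\max\{\ell_t(c_t),\theta(c_t)\}\big)_+ .$$
The excess of a decision over $\theta$ splits into a part forced by precedent and a voluntary jump:
$$(x_t-\theta(c_t))_+=g_t(c_t)+J_t.\tag{2}$$
For $\varepsilon>0$, let $\tau$ be the first $t$ with $m_{t+1}>\varepsilon$, or $\infty$ if there is none.

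**Lemma 1.** *Let $\kappa=a4^{-d}/2$.*

*(a) $\kappa(\sup g_t)^{d+1}\le m_t$.*

*(b) $\kappa\sum_{t<\tau}J_t^{d+1}\le\varepsilon$.*

*(c) Suppose that $\bar u(\theta(c),c)-\bar u(x,c)\ge k\,(x-\theta(c))_+$ for all $x,c$ and some $k>0$. Then $\mathbb P(\tau\le T/2)\le2\,\mathrm{Regret}/(k\varepsilon T)$.*

*Proof.* A 2-Lipschitz function $g:\mathcal C\to[0,1]$ is at least $g(c)/2$ on $B(c,g(c)/4)$. Hence $\int g\,d\mu\ge\kappa g(c)^{d+1}$ for every $c$. Taking $g=g_t$ gives (a).

The function $g_{t+1}-g_t=\max\{\ell_{t+1},\theta\}-\max\{\ell_t,\theta\}$ is nonnegative and 2-Lipschitz, and it equals $J_t$ at $c_t$. So $m_{t+1}-m_t\ge\kappa J_t^{d+1}$, and summing gives (b).

In (c), the rule $\theta$ is optimal at every context, so every period has nonnegative regret. Since $c_t$ is independent of $g_t$, each period $t>T/2$ contributes at least $k\,\mathbb Em_t\ge k\varepsilon\,\mathbb P(\tau\le T/2)$. $\square$

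We also use the standard change-of-measure inequality, which follows from the chain rule and data processing (see Garivier et al., 2019). Let $\mathbb P,\mathbb P'$ be the laws of one policy under two utility models. Let $N\le T$ be a time such that whether $N=t$ is known after $x_t$ is chosen and before $U_t$ is seen. If an event $E$ is determined at that moment, then
$$\mathrm{kl}\big(\mathbb P(E),\mathbb P'(E)\big)\le\mathbb E\sum_{t<N}\mathrm{KL}(x_t,c_t).\tag{3}$$
Here $\mathrm{KL}(x,c)$ is the Kullback–Leibler divergence of the first utility distribution from the second. The Bernoulli divergence satisfies $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$ and $\mathrm{kl}(p,p')\ge2(p-p')^2$.

## 5. Learning among Finitely Many Models

The utility has distribution $p(\cdot\mid x,c,w)$, where $w$ is an unknown element of a known finite set $\mathcal W$. Its support is finite and does not depend on $w$. Let $\phi^*_w$ be an optimal decision-rule for $w$, and let $\mathrm{KL}(w,w'\mid x,c)$ be the divergence between two models. We adopt the hypotheses of Gupta and Kamble's regret bound, with $M>0$.

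**Assumption 2.** The mean utility is $R$-Lipschitz in $x$. There are $M>0$, $H\ge0$ and $\zeta,x_0>0$ such that, for $0<x\le x_0$, every outcome in the support has probability at least $\zeta x^H$, and
$$L(x):=\min_{w\ne w'}\int\mathrm{KL}(w,w'\mid x,c)\,d\mu(c)\ge\zeta x^M.$$

Utilities may depend on the context arbitrarily, and information is required only on average over contexts.

### 5.1. Learning under FH

> **Algorithm 1: Pilot$(h,S)$**
>
> **Input:** a level $h\in(0,1)$ and a region $S\subseteq\mathcal C$.
>
> 1. **Explore.** Assign $x_t=h$ if $c_t\in S$, and $x_t=\ell_t(c_t)$ otherwise. Compute log-likelihood ratios from the arrivals in $S$ only.
> 2. **Exit.** Stop exploring once some $\hat w$ has the following property: for every $w'\ne\hat w$, the log-likelihood ratio of $\hat w$ to $w'$ has exceeded $\Lambda$ at some time.
> 3. **Exploit.** Assign $x_t=\max\{\phi^*_{\hat w}(c_t),\ell_t(c_t)\}$.

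Define $\Psi=\min\{\Psi_1,\Psi_2,\Psi_3\}$, where
$$\Psi_1=T^{\frac M{M+1}}\Lambda^{\frac1{M+1}},\qquad \Psi_2=T^{\frac{M+d}{M+2d+1}}\Lambda^{\frac{d+1}{M+2d+1}},\qquad \Psi_3=T^{\frac M{d+1}}\Lambda .$$

**Theorem 1.** *Pilot is fair-in-hindsight. Under Assumptions 1 and 2, there is a choice of $(h,S)$ for which $\mathrm{Regret}\lesssim\Psi$ under every $w\in\mathcal W$.*

The three terms correspond to uniform exploration, a test market and first comers. The first has the smallest exponent when $d\le M\le1$. The second does when $M\ge1$ and $M(M+d)\ge d(d+1)$. The third does in all remaining cases.

*Proof.* The floor is at most $h$ during exploration, so $x_t\ge\ell_t(c_t)$ in every period.

Let $w$ be the true model and $N$ the number of exploration periods. Put
$$I=\min_{w'\ne w''}\int_S\mathrm{KL}(w',w''\mid h,c)\,d\mu(c).$$
All our choices have $1/T\le h\le x_0$. If exploration ran forever, the log-likelihood ratio of $w$ to any $w'$ would be a random walk with drift at least $I$. Its increments are bounded by $\log(1/(\zeta h^H))\lesssim\Lambda$. Wald's identity, summed over $w'$, gives $\mathbb EN\lesssim\Lambda/I$. The reverse likelihood ratios are nonnegative martingales with mean one, so $\mathbb P(\hat w\ne w)\le|\mathcal W|/T$.

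By (1), every exploitation decision equals $\max\{\phi^*_{\hat w},\ell_{N+1}\}(c_t)$. This is within $\ell_{N+1}(c_t)$ of $\phi^*_{\hat w}(c_t)$. Therefore
$$\mathrm{Regret}\lesssim1+\mathbb EN+T\,\mathbb E\int\ell_{N+1}\,d\mu.\tag{4}$$

*Uniform exploration.* Take $S=\mathcal C$ and $h=(\Lambda/T)^{1/(M+1)}$. Since $\ell_{N+1}\le h$, the bound (4) is $\lesssim\Lambda h^{-M}+Th\lesssim\Psi_1$.

*Test market.* Take $h=(\Lambda/T)^{1/(M+2d+1)}$. For each ordered pair $w'\neq w''$, Fubini's theorem gives
$$\int\!\!\int_{B(o,h)}\mathrm{KL}(w',w''\mid h,c)\,d\mu(c)\,d\mu(o)\ge ah^dL(h).$$
Choose for each pair a center $o$ at which the inner integral is at least $ah^dL(h)$. Let $S$ be the union of these balls, so that $I\gtrsim h^{M+d}$. By (1), $\ell_{N+1}$ is at most $h$ and vanishes outside the concentric balls of radius $2h$. So (4) is $\lesssim\Lambda h^{-M-d}+Th^{d+1}\lesssim\Psi_2$.

*First comers.* Take $S=\mathcal C$ and $h=T^{-1/(d+1)}$. Each exploration decision adds at most $\bar ah^{d+1}=\bar a/T$ to the integral of the floor. So (4) is $\lesssim1+\mathbb EN\lesssim\Lambda h^{-M}=\Psi_3$. $\square$

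### 5.2. Lower bound on regret under FH

We construct a hard instance on any population that satisfies Assumption 1. One group may or may not merit a high decision, and trying that decision on the group is too risky. The evidence must come from other individuals, for whom every positive decision is a loss under both models.

Fix $o\in\mathcal C$ and a constant $r>0$ with $\bar a(5r)^d\le1/2$. Let $Q=B(o,r)$ and $F=\mathcal C\setminus B(o,5r)$, so that $\mu(F)\ge1/2$. Let
$$\theta(c)=\min\{4r,\ (5r-\rho(c,o))_+\}.$$
This decision-rule equals $4r$ on $Q$ and $0$ on $F$. Take $\mathcal W=\{0,1\}$ and
$$\bar u(x,c,w)=\begin{cases}-(x-\theta(c))_+&c\notin Q,\\ -x&c\in Q,\ w=0,\\ \max\{-x,\ r-4|x-4r|\}&c\in Q,\ w=1.\end{cases}$$
The two means agree unless $c\in Q$ and $x>3r$. The utility takes values in $\{-8,0,8\}$, with
$$\mathbb P(U=\pm8)=\tfrac14+\tfrac18x^{M/2}\,\mathbf 1\{w=1,\ c\in F\}\pm\tfrac1{16}\bar u(x,c,w).$$

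All three outcomes have probability at least $1/8$. On $F$, the divergence in either direction lies between $x^M/8$ and $x^M$, by Pinsker's inequality and the $\chi^2$ bound. Thus Assumption 2 holds for every $H\ge0$. The rule $0$ is optimal at every context when $w=0$, and the rule $\theta$ is when $w=1$.

**Proposition 1.** *On this instance, every FH policy has regret $\gtrsim\Psi$ under at least one of the two models.*

*Proof.* Let $\mathcal R$ be the maximum of the two regrets and $1$. We may assume $\mathcal R\le\Psi_1$, so that $\log(T/\mathcal R)\gtrsim\Lambda$. Put $\varepsilon=8\mathcal R/T$ and $n=\lceil C\mathcal R\rceil\le T/2$, where $C$ is a large constant. Define $g_t,m_t,J_t,\tau$ from $\theta$ and $\varepsilon$. Let $\sigma$ be the first $t$ with $c_t\in Q$ and $x_t>3r$.

**Part A: Evidence of order $\log T$ must be collected early and cheaply.**

After time $\sigma$, the floor exceeds $r$ on all of $Q$. Under $w=0$ this costs at least $r\mu(Q)$ per period, so $\mathbb P_0(\sigma\le n)\lesssim\mathcal R/T$.

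Under $w=1$, each arrival in $Q$ before time $\sigma$ costs at least $r$. For large $C$, Chebyshev's inequality shows that with probability at least $7/8$ there are at least $n\mu(Q)/2$ arrivals in $Q$ by time $n$. Hence
$$\mathcal R\ge\big(\mathbb P_1(\sigma>n)-\tfrac18\big)\,rn\mu(Q)/2,$$
and $\mathbb P_1(\sigma>n)\le1/4$ for large $C$. Lemma 1(c) with $k=1$ gives $\mathbb P_1(\tau\le n)\le1/4$.

So the event $E=\{\sigma\le n,\ \sigma<\tau\}$ has $\mathbb P_1(E)\ge1/2$ and $\mathbb P_0(E)\lesssim\mathcal R/T$. Apply (3) with $N=\min\{\sigma,\tau,n\}$. Before time $\sigma$ only arrivals in $F$ are informative, and $\theta=0$ there. By (2),
$$\Lambda\lesssim\mathbb E_1\sum_{t<N}g_t(c_t)^M+\mathbb E_1\sum_{t<N}J_t^M.\tag{5}$$

**Part B: Small precedents yield little evidence.**

Suppose $m_t\le\varepsilon$. If $M\le1$, Jensen's inequality gives $\int g_t^M\,d\mu\le\varepsilon^M$. If $M>1$, Lemma 1(a) gives
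$$\int g_t^M\,d\mu\le(\sup g_t)^{M-1}\varepsilon\lesssim\varepsilon^{(M+d)/(d+1)}.$$
Let $\nu$ denote the exponent of $\varepsilon$ in the applicable case. The event $\{m_t\le\varepsilon\}$ contains $\{t<N\}$ and is determined before $c_t$ is drawn. Hence the first term of (5) is $\lesssim n\varepsilon^\nu$.

If $M\le d+1$, Lemma 1(b) and Hölder's inequality bound the second term by a constant times $n(\varepsilon/n)^{M/(d+1)}$. If $M>d+1$, it is at most $\varepsilon/\kappa\lesssim1$. Altogether,
$$\Lambda\lesssim\mathcal R\,(\mathcal R/T)^\nu+\mathcal R\,T^{-M/(d+1)}+1.$$
One of the first two terms is therefore $\gtrsim\Lambda$. If it is the first, then $\mathcal R\gtrsim T^{\nu/(1+\nu)}\Lambda^{1/(1+\nu)}$, which is $\Psi_1$ or $\Psi_2$. If it is the second, then $\mathcal R\gtrsim\Psi_3$. $\square$

## 6. Learning a Concave Utility

Now let $d\ge1$, $U_t\in[0,1]$ and $\bar u(x,c)=f(x)$, where $f$ is an unknown concave 1-Lipschitz function. The context has no effect on the mean utility, and the benchmark is $T\max f$. Small decisions no longer identify the model, so the principal must climb toward a peak whose location she does not know.

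Define
$$\beta=\frac12+\min\Big\{\frac1{2(d+2)},\frac3{(d+2)(d+3)}\Big\},$$
where the first term in the minimum applies for $d\le3$. Set
$$\delta=T^{\beta-1},\qquad q=T^{1/2-\beta},\qquad s=\delta/q^{d+1},\qquad v=T^{-1/(d+2)},\qquad h=\delta^{1/(d+1)}.$$
Then $s=1$ for $d\le3$, and $s=T^{-(d-3)/(2d+6)}$ for $d>3$. Substitution gives
$$T^\beta=\delta T=\frac1{\delta q^2},\qquad\qquad sv^3T^\beta=\frac{s\delta}{v^{d-1}}\le1,\ \text{ with equality if }d\ge3.\tag{6}$$

### 6.1. Learning under FH

To avoid boundary cases, extend $f$ by $f(y)=f(1)-(y-1)$ for $y>1$. A nominal decision $y>1$ is implemented as $1$, and $y-1$ is subtracted from the observation. This truncation preserves FH and can only reduce regret. We therefore work with nominal decisions and their floor.

The policy maintains a *base* $b$, initially $0$. The *default decision* is $\max\{b,\ell_t(c_t)\}$.

For $y\ge b$, the routine **Measure$(y,e,S)$** assigns $y$ to each arrival with $c_t\in S$ and $\ell_t(c_t)\le y$. We call these decisions *trials*. All other arrivals receive the default. After $\lceil\Lambda/e^2\rceil$ trials, the routine returns their average utility.

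The policy runs in stages of two kinds. A stage with index $j$ has *rungs* $i=0,\dots,j$, each with a spacing $r_i$, an accuracy $e_i$ and a region $S_i$. The stage has width $D=r_j$, accuracy $\eta=e_j$ and slope $\gamma=\eta/D$.

| kind | $r_i$ | $e_i$ | $S_i$ | $\gamma$ |
|---|---|---|---|---|
| open (first comers) | $v$ | $2^{-id}v$ | $\mathcal C$ | $2^{-jd}$ |
| local (test market) | $2^ih$ | $2^{-id}h=\delta/r_i^d$ | $B(o,r_i)$ | $2^{-j(d+1)}=\delta/D^{d+1}$ |

> **Algorithm 2: Pilot-and-Climb**
>
> Run the open stages with $\gamma>s$, in increasing order of $j$. Then run the local stages with $q\le D\le\Lambda^{-2}$, in increasing order of $j$. Then use the default until time $T$. Each stage repeats the following **scan** of the window $[b,b+D]$.
>
> 1. **Choose a site.** Let $Z=\{c:\ell_t(c)>b\}$. In a local stage, choose $o$ with $\mu(S_i\setminus Z)\ge ar_i^d/2$ for all $i\le j$. If there is no such $o$, skip all remaining stages.
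> 2. **Set up.** Let $\hat f(b)=\text{Measure}(b,\eta,S_j)$. Define $Y=\{b+2^{-k}D:0\le k\le\lceil\log_2(D/\eta)\rceil\}$ and $Y_i=Y\cup\{b+kr_i:1\le k\le D/r_i\}$. Thus $Y_0\supseteq\dots\supseteq Y_j=Y$.
> 3. **Probe.** Visit the points $y\in Y_0$ in increasing order. At $y$, call Measure$(y,e_i,S_i)$ for each rung $i$ with $y\in Y_i$, in increasing order. The point *passes* rung $i$ if the result is at least $\hat f(b)-2e_i$. At the first failure, go to step 4. Record each result at rung $j$ as $\hat f(y)$.
> 4. **Advance.** If there are recorded points $y<y'$ with $\hat f(y)\ge\hat f(b)+3\eta$ and $\hat f(y')\ge\hat f(y)+3\eta$, set $b\leftarrow y$ and scan again. Otherwise end the stage.

**Theorem 2.** *Pilot-and-Climb is fair-in-hindsight. For $d\ge1$ and every concave 1-Lipschitz $f$, its regret is $\lesssim T^\beta\Lambda^{2d+2}$.*

The schedule reflects a tradeoff. On a slope $\gamma$, first comers incur regret about $1/(\gamma v^3)$, which is small when $f$ is steep. A test market of radius $D$ risks about $\gamma D^{d+1}$ per period, so it can be large, and hence fast, when $f$ is flat. For $d>3$ the two costs cross at $\gamma=s$. For $d\le3$ there are no open stages. The rungs guard against a sharp drop in $f$: each level is tried on few people before it is tried on many.

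*Proof.* Every decision is at least the floor, so the policy is FH.

Call a period *clean* if every call completed before it returned a value within $e$ of $f(y)$. There are at most $T$ calls. By the Azuma–Hoeffding inequality, each errs with probability at most $2T^{-2}$. Periods that are not clean thus contribute at most $2$ to the actual regret. All statements below concern clean periods.

Let $x^*$ be the smallest maximizer of $f$. Define the *overshoot loss* by $G(y)=f(x^*)-f(y)$ for $y\ge x^*$ and $G(y)=0$ otherwise. It is nondecreasing and 1-Lipschitz.

There are $O(\Lambda)$ stages, each with $O(\Lambda)$ rungs, and $|Y_i|\lesssim D/r_i+\Lambda$. Since $d\ge1$,
$$\sum_i|Y_i|\,e_i^{-p}\lesssim\Lambda\eta^{-p}\quad(\text{open; }p=1,2),\qquad\sum_i|Y_i|\,r_i^d\lesssim\Lambda D^d\quad(\text{local}).\tag{7}$$
By (1), the floor is at most the maximum of $b$ and the cones of past trials.

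**Step 1: The base approaches the peak from below.**

An advance has $f(y')>f(y)$ and $f(y)\ge f(b)+\eta$. So $b\le x^*$ always, and each advance raises $f(b)$ by at least $\eta$.

Write $\varphi(z)=f(b+z)-f(b)$, and let $z^*=\min\{x^*-b,D\}$ be its maximizer on $[0,D]$. We claim that a scan advances if $\varphi(z^*)\ge30\eta$.

A failure at $y$ implies $f(y)<f(b)$, so all points of $Y$ up to $b+z^*$ are recorded. Consider their offsets from $b$. The largest offset $z'$ is at least $z^*/2$, so $\varphi(z')\ge15\eta$ by concavity. The smallest offset has $\varphi\le\eta$, and $\varphi(2z)\le2\varphi(z)$ for all $z$. Hence the first offset $z$ with $\varphi(z)\ge5\eta$ has $\varphi(z)<10\eta$. The points $b+z$ and $b+z'$ then meet the condition in step 4, which proves the claim.

At the end of a stage, concavity therefore gives $\varphi(z)\le30\gamma\max\{z,D\}$ for all $z\ge0$. This remains true when $b$ increases, again by concavity.

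The condition $D\ge q$ for a local stage is equivalent to $\gamma\le s$. So from one stage to the next, $\gamma$ falls by a factor of at most $2^{2d+1}$. Also $D$ does not decrease, because $v\le q$ when $d>3$. The first stage has $\gamma=1$, and $f$ is 1-Lipschitz. Hence, throughout every stage,
$$f(b+z)-f(b)\le C_1\gamma\max\{z,D\}\quad(z\ge0),\qquad C_1=30\cdot2^{2d+1}.\tag{8}$$

This has two consequences.

- **(i)** We have $f(x^*)-f(b)\le C_1\gamma$, so a stage has $O(1/D)$ scans.
- **(ii)** Any given point lies in the windows of at most $C_1+1$ scans of a stage. Indeed, their bases all lie in the first such window, on which $f$ rises by at most $C_1\eta$.

**Step 2: There is always room to experiment.**

Call the set where the cones of a scan's trials exceed that scan's base its *footprint*. A local footprint lies in $B(o,2D)$ and has mass $\lesssim D^d$. By (7), an open scan makes $O(\Lambda^2/\eta^2)$ trials, each contributing a ball of radius $v$. Since $\eta>sv$, (6) bounds the mass of its footprint by a constant times
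$$\Lambda^2v^{d-2}/s^2=\Lambda^2\delta/(sv)=\Lambda^2T^{-2d/((d+2)(d+3))}.$$

The set $Z$ is covered by the footprints of earlier scans whose windows contain the current base. By (ii), there are $O(1)$ of these per stage. The local widths grow geometrically up to $\Lambda^{-2}$, so $\mu(Z)\lesssim\Lambda^{-2}$.

For a random center $o\sim\mu$, Fubini's theorem gives $\mathbb E\,\mu(Z\cap B(o,r_i))\le\bar ar_i^d\mu(Z)$. By Markov's inequality, this mass exceeds $ar_i^d/2$ with probability $O(\Lambda^{-2})$. A union bound over the rungs shows that a valid site exists.

Levels are visited in increasing order within a scan, so by (1) the floor outside $Z$ never exceeds the level being measured. Each period of a call is therefore a trial with conditional probability at least $1/2$ in an open stage, and at least $ar_i^d/2$ in a local stage. By (7), the expected length of a scan is
$$\lesssim\Lambda^2/\eta^2\quad(\text{open}),\qquad\lesssim\Lambda\sum_i\frac{|Y_i|}{e_i^2r_i^d}\lesssim\frac{\Lambda^2D^d}{\delta^2}\quad(\text{local}).\tag{9}$$

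**Step 3: Overshooting is cheap.**

Only scans whose windows contain $x^*$ can have trials with $G>0$. There are $O(1)$ of them per stage. Fix one. By (8), $f(x^*)\le f(b)+C_1\eta$. A point that passes rung $k$ has value at least $f(b)-4e_k$, so its overshoot loss is $\lesssim e_k$.

Whenever Measure$(y,e_i,S_i)$ is called, we claim that
$$G(y-r_k)\lesssim e_k\ \text{ for all }k\le j,\qquad\text{and}\qquad G(y)\lesssim e_i.\tag{10}$$
This is trivial for $y=b$. Otherwise, consider the last point of $\{b,b+r_k,b+2r_k,\dots\}$ strictly below $y$. It is at least $y-r_k$, and it either equals $b$ or has passed rung $k$. This gives the first bound. For $i=0$, the second bound follows from the first because $r_0=e_0$. For $i\ge1$, it holds because $y$ has just passed rung $i-1$.

By (7) and (10), the sum of $G$ over the trials of the scan is $\lesssim\Lambda\sum_i|Y_i|/e_i$, which is
$$\lesssim\Lambda^2/\eta\le\Lambda^2/(sv)\quad(\text{open}),\qquad\lesssim\Lambda^2/\delta\quad(\text{local}).\tag{11}$$

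Let $\Phi$ be the maximum of the cones of these trials. We show that
$$\int G(\Phi)\,d\mu\lesssim\Lambda^2\delta.\tag{12}$$
In an open scan, each cone is at most $b\le x^*$ outside a ball of radius $v$. By (11) and (6), the integral is $\lesssim v^d\Lambda^2/(sv)=\Lambda^2\delta$.

In a local scan, $G(\Phi)\lesssim e_0$ everywhere, and $G(\Phi)=0$ outside $B(o,2D)$. Suppose $\rho(c,o)>2r_k$, and consider a trial at level $y$ on rung $i$. If $i\ge k$, then $G(y)\lesssim e_k$. If $i<k$, its cone at $c$ is at most $y-r_k$. In both cases (10) bounds its overshoot loss at $c$ by a constant times $e_k$. Summing over annuli, the integral is
$$\lesssim e_0r_0^d+\sum_{k<j}e_kr_{k+1}^d\lesssim\Lambda\delta.$$
This proves (12).

**Step 4: The total regret.**

Since $x_t\ge b$ and $b\le x^*$, the regret in a period is at most $f(x^*)-f(b)+G(x_t)$.

By (i), (9) and (6), the term $f(x^*)-f(b)$ contributes, per stage, at most a constant times
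$$\frac\gamma D\cdot\frac{\Lambda^2}{\eta^2}=\frac{\Lambda^2}{\gamma v^3}\le\Lambda^2T^\beta\quad(\text{open}),\qquad\frac\gamma D\cdot\frac{\Lambda^2D^d}{\delta^2}=\frac{\Lambda^2}{\delta D^2}\le\Lambda^2T^\beta\quad(\text{local}).$$
The last stage has $D>\Lambda^{-2}/2$, so afterwards this term is $\lesssim\delta\Lambda^{2d+2}$ per period.

By (11), the term $G(x_t)$ contributes $\lesssim\Lambda^2T^\beta$ per stage on trials. On default decisions, $G(x_t)=G(\ell_t(c_t))$. By (12), the conditional mean of $G(\ell_t(c_t))$ given the past is $\lesssim\Lambda^3\delta$.

Summing over stages and periods, and using $\delta T=T^\beta$, proves the theorem. $\square$

### 6.2. Lower bounds on regret under FH

A policy that climbs to the top must rule out a peak at every level on the way. It must do so while its precedents above that level are still small. We bound the evidence available for this, averaged over the level.

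#### 6.2.1. Case: concave utilities

For $\theta\in[0,1]$, let the utility be Bernoulli with mean
$$f_\theta(x)=\tfrac12+\tfrac s4\big(x-2(x-\theta)_+\big).$$
This function is concave with values in $[1/4,3/4]$. A decision $x$ has regret $s|x-\theta|/4$. By the $\chi^2$ bound, the divergence between $f_1$ and $f_\theta$ at $x$ is at most $2s^2(x-\theta)_+^2$.

**Proposition 2.** *For $d\ge1$, every FH policy has regret $\gtrsim T^\beta$ under some $f_\theta$.*

*Proof.* Suppose the regret is at most $\mathcal R=\alpha T^\beta$ for all $\theta$, where $\alpha\in(0,1)$ is a small constant. Put
$$n=\lceil64\mathcal R/s\rceil,\qquad\varepsilon=32\mathcal R/(sT)=32\alpha q^{d+1}.$$
Both $n/T$ and $\varepsilon$ tend to zero. For each constant rule $\theta\in[0,1/2]$, define $g_t^\theta,m_t^\theta,J_t^\theta,\tau_\theta$ as in Section 4, and let $N_\theta=\min\{\tau_\theta,n\}$.

**Part A: Every level needs a constant amount of evidence.**

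Under $f_1$, a decision of at most $3/4$ costs at least $s/16$. So with probability at least $3/4$, some decision by time $n$ exceeds $3/4$. Such a decision makes $\sup g^\theta_{t+1}>1/4$, and then $m^\theta_{t+1}>\varepsilon$ by Lemma 1(a). Hence $\mathbb P_1(\tau_\theta\le n)\ge3/4$.

Lemma 1(c) with $k=s/4$ gives $\mathbb P_\theta(\tau_\theta\le n)\le1/4$. Apply (3) and integrate over $\theta$:
$$1\lesssim s^2\,\mathbb E_1\int_0^{1/2}\sum_{t<N_\theta}(x_t-\theta)_+^2\,d\theta.\tag{13}$$

**Part B: The average level receives too little evidence.**

Let $z=(x_t-\theta)_+=g_t^\theta(c_t)+J_t^\theta$. If $z>v$, then either $g_t^\theta(c_t)\ge z/2$ or $J_t^\theta>z/2>v/2$. Since $d\ge1$,
$$z^2\le z^2\mathbf 1\{z\le v\}+4(v/2)^{1-d}(J_t^\theta)^{d+1}+4g_t^\theta(c_t)^2.$$
We bound the three terms in turn.

The first integrates over $\theta$ to at most $v^3$ in each period. By Lemma 1(b), the second sums over $t<N_\theta$ to $\lesssim v^{1-d}\varepsilon$ for each $\theta$.

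For the third, replace $\{t<N_\theta\}$ by the larger event $\{m_t^\theta\le\varepsilon\}$ and average over $c_t$. This gives
$$\mathbf 1\{m_t^\theta\le\varepsilon\}\int(g_t^\theta)^2\,d\mu.$$
Let $\xi=(\varepsilon/\kappa)^{1/(d+1)}\lesssim q$. By Lemma 1(a), this quantity is at most $\xi\varepsilon$, and it vanishes unless $0<\sup\ell_t-\theta\le\xi$. Its integral over $\theta$ is therefore at most $\xi^2\varepsilon$.

Substituting in (13) and using (6),
$$1\lesssim s^2\big(nv^3+v^{1-d}\varepsilon+nq^2\varepsilon\big)\lesssim\alpha\,sv^3T^\beta+\alpha\,\frac{s\delta}{v^{d-1}}+\alpha^2T^\beta\delta q^2\le3\alpha.$$
The implied constants do not depend on $\alpha$, so this is false for small $\alpha$. $\square$

**Remark.** With one context, $(x_t-\theta)_+\le\varepsilon$ for $t<\tau_\theta$, so the integral in (13) is at most $n\varepsilon^3$. Taking $s=1$ recovers the $T^{3/4}$ bound. Since $\beta>1/2$ for every $d$, no finite dimension removes the cost of FH entirely.

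#### 6.2.2. Case: unimodal utilities

Under concavity, a rise in $f$ certifies that the peak lies ahead, and a flat stretch certifies that little remains to be gained. A unimodal (quasiconcave) function can be flat and then rise. The following instance combines this feature with the narrow bumps of Kleinberg (2004).

**Proposition 3.** *For every $d>0$, every FH policy has regret $\gtrsim T^{3/4}$ for some unimodal 1-Lipschitz $f$.*

*Proof.* Let $\Delta=T^{-1/4}$. Take Bernoulli utilities with means
$$f_0(x)=\tfrac14+(x-\tfrac12)_+,\qquad f_k(x)=\tfrac14+\big(\Delta-|x-(2k-1)\Delta|\big)_+,\quad1\le k\le\lfloor1/(8\Delta)\rfloor.$$
The bumps occupy disjoint open intervals $I_k\subseteq[0,1/4]$. Suppose that all regrets are at most $\mathcal R=\alpha T^{3/4}$. Let $n=\lceil8\mathcal R\rceil$, and let $\sigma$ be the first $t$ with $x_t>1/2$.

Under $f_0$, each period before $\sigma$ costs $1/2$, so $\mathbb P_0(\sigma\le n)\ge3/4$. After $\sigma$, the floor exceeds $1/4$ on a set of mass at least $a4^{-d}$. Under $f_k$, each arrival there costs $\Delta$. Hence $\mathbb P_k(\sigma\le n)\lesssim\mathcal R/(\Delta T)=\alpha$, and this probability is at most $1/4$ for small $\alpha$.

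Before $\sigma$, the models $f_0$ and $f_k$ differ only on $I_k$. By (3),
$$1\lesssim\Delta^2\,\mathbb E_0\,\#\{t\le n:x_t\in I_k\}.$$
Summing over $k$ gives $\Delta^{-3}\lesssim n\lesssim\alpha\Delta^{-3}$, which is false for small $\alpha$. $\square$

**Remark.** A policy with nondecreasing decisions is FH on every population. Chen (2021) gives such a policy with regret $\tilde O(T^{3/4})$ for unimodal Lipschitz utilities, so Proposition 3 is tight up to logarithms.

## 7. Conclusion

The regret of learning under FH depends on how far a precedent reaches. A precedent of height $h$ costs order $h$ per period when there is one context, and order $h^{d+1}$ in a population of dimension $d$. We determined the resulting optimal regret up to constants for finitely many models, and up to logarithms for concave and unimodal utilities.

Section 6 assumes that all individuals share one utility function. When concave utilities vary with some attributes and not with others, the former should make learning harder and the latter easier. We leave the combined rate open, along with the exact logarithmic factor in Theorem 2.
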